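# Signal Compression for Dependent Curves: Optimal Prediction under Stationarity without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $K$ components in the function-on-function linear model, when the curves form a stationary sequence and the errors are martingale differences with bounded conditional variance. Let $T_K$ be the error of the best $K$-dimensional approximation to the signal. Suppose that the predictor has $q>2$ moments and that a bound on the norm of the coefficients is given. We construct randomized $K$-component estimators whose one-step-ahead excess prediction error is at most $T_K+Cn^{-\min(1/2,\,1-2/q)}$ for square integrable coefficients, and at most $(1+\delta)T_K+C\delta^{-1}n^{-\min(5/6,\,1-2/q)}$ for coefficients with two square integrable derivatives in the predictor variable. No mixing or eigengap condition is needed. The constant $C$ depends neither on $K$ nor on the serial dependence, and both exponents are optimal. For nonrandomized estimators in the smooth case, the best factor in front of $T_k$, $k\le K$, that is valid uniformly over such sequences is exactly $(K+1)/(K+1-k)$. We also show that the estimator of Luo and Qi (2017), under their assumptions but with different tuning, estimates each fixed component with squared error $O_P(n^{-5/6})$ instead of $O_P(n^{-1/2})$.

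## 1 Introduction

Regression of one curve on another is a basic problem of functional data analysis (Ramsay and Silverman, 2005). For independent observations, optimal prediction rates have been obtained by Crambes and Mas (2013), Lian (2015), Sun et al. (2018) and Dette and Tang (2024), and for discretely observed curves by Yan and Yao (2026). Less is known when the curves are recorded one after another and their dependence is of unknown strength.

Our observations $(x_i,y_i)$, $1\le i\le n$, follow the model
$$
y_i(t)=\beta_0(t)+F_i(t)+\varepsilon_i(t),\qquad F_i(t)=\int_0^1\beta(t,s)x_i(s)\,ds,\qquad 0\le t\le1. \tag{1.1}
$$
Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance operator $\Lambda$ of the signal $F_i$, and let $T_K=\sum_{k>K}\sigma_k^2$. The signal compression method of Luo and Qi (2017) estimates the $K$-term expansion of $\beta$ whose approximation error is $T_K$. Their main result, Theorem 2.3, bounds the excess prediction error by $T_K+M_K/\sqrt n$ with high probability. It assumes independent observations, a finite fourth moment of the predictor, simple eigenvalues and smooth component functions. The growth of $M_K$ is not controlled, so the theorem gives neither an explicit number of components nor a rate when $K$ increases.

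Several authors have considered dependent observations. The predictive factors of Kargin and Onatski (2008) are the counterpart of signal compression for autoregressions. Kostic et al. (2022) analyze reduced rank operator regression under mixing. Mas and Roche (2026) obtain minimax rates for a strictly contractive functional autoregression, under moment conditions on the principal component scores. Their regularity classes differ from ours, and neither result contains the other. The kernel regression bounds of Kachaiev et al. (2026) involve the relaxation time of a Markov chain. Ziemann and Tu (2022) remove the dependence from the leading term, under a hypercontractivity condition and after a burn-in period. Closest in spirit is Han et al. (2021), who determine the prediction risk for finite Markov chains with no assumption on the spectral gap.

We show that a prediction bound of the Luo–Qi form holds for every stationary sequence whose errors are martingale differences with bounded conditional variance. Given a bound on the $L^2$ norm of the coefficients and four moments of the predictor, a randomized estimator attains $T_K+C/\sqrt n$, with $C$ free of $K$ and of the dependence. With a bound on second derivatives and twelve moments, any $K\ge n^{1/6}$ gives the rate $n^{-5/6}$. We find the optimal exponent for every moment order $q>2$. We also show that the original estimator has to be changed: uniformly over stationary sequences, a nonrandomized $K$-component estimator cannot have a factor smaller than $K+1$ in front of $T_K$. To our knowledge, these are the first optimal bounds for reduced rank functional regression that are uniform over the serial dependence.

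The proofs use several existing ideas. Averaging over the length of the most recent window is taken from Han et al. (2021); see also Yang and Barron (1999). We use the gradient method of Zinkevich (2003), the matrix updates of Tsuda et al. (2005), and a least squares recursion that goes back to Lai and Wei (1982). Random subspaces, and an adversary that defeats deterministic ones, appear in the online principal component analysis of Warmuth and Kuzmin (2008). Nie et al. (2013) give dimension-free bounds for that problem, and these grow with the rank. Hazan et al. (2012) embed matrices in nonnegative definite block matrices for online prediction. The ratio $(K+1)/(K+1-k)$ has analogues in paging (Sleator and Tarjan, 1985) and matrix sketching (Ghashami and Phillips, 2014). Our main technical step is to run the matrix update jointly on the response and the predictor, starting from the inverse of the roughness penalty. Its cost is then bounded independently of the rank (Lemma A.2).

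Section 2 presents the estimators and the theorems. Section 3 concerns computation and tuning, and Section 4 is a discussion. All proofs are in the supplementary material at the end.

## 2 Signal compression approach for dependent curves

We treat one functional predictor in Sections 2.1 and 2.2, and several predictors in Section 2.3.

### 2.1 Estimators for one functional predictor

Let $\mathcal F_i$ be generated by $x_i$ and by $(x_l,y_l)$, $l<i$. We assume the following throughout.

**Condition 1.** The sequence $(x_i,y_i)_{i\ge1}$ is strictly stationary and satisfies (1.1) with square integrable $\beta_0$ and $\beta$. Moreover, $Ex_1=0$, $E\|x_1\|^2<\infty$, $E[\varepsilon_i\mid\mathcal F_i]=0$ and $E[\|\varepsilon_i\|^2\mid\mathcal F_i]\le v$.

This covers the independent model of Luo and Qi (2017). It also allows $x_i=y_{i-1}$, as well as periodic, long memory and nonergodic predictors.

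Put $w_i=(1,x_i)\in\mathcal H=\mathbb R\oplus L^2[0,1]$ and $m_q=E\|w_1\|^q$. Define $\Theta:\mathcal H\to L^2[0,1]$ by $\Theta(a,x)=a\beta_0+\int\beta(\cdot,s)x(s)ds$, and let $f_i=\Theta w_i$. For any such operator, its *intercept* is its value at $(1,0)$ and its *slope* is its restriction to $L^2[0,1]$. We write $y\otimes w$ for the operator $h\mapsto\langle w,h\rangle y$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

Fix $\tau>0$ and let $\|\psi\|_\tau^2=\|\psi\|^2+\tau\|\psi''\|^2$. The quadratic form $a^2+\|\psi\|_\tau^2$ on $\mathcal H$ has an orthonormal eigenbasis $e_1=(1,0),e_2,\dots$. Its eigenvalues satisfy $1=p_1=p_2=p_3\le p_4\le\cdots$ and $p_j\asymp j^4$ (see Utreras, 1983). Let $\Gamma e_j=e_j/p_j$ and
$$
\|\Theta\|_\tau^2=\sum_jp_j\|\Theta e_j\|^2=\|\beta_0\|^2+\iint\{\beta^2+\tau(\partial_s^2\beta)^2\}.
$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Gamma^{1/2}E[w_1\otimes w_1]\Gamma^{1/2}$, and put $\mathcal N(\lambda)=\sum_j\log(1+\mu_j/\lambda)$. Section A.1 shows that, with no further assumption,
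$$
\mu_j\le C_\tau m_2\,j^{-5},\qquad T_K\le\|\Theta\|_\tau^2\,\mu_{K+1}. \tag{2.1}
$$

A *$K$-component estimator* $\hat\Theta$ is an operator with slope of rank at most $K$, computed from the first $n$ observations. It is *randomized* if it also uses an independent random seed. With $N=n+1$, its excess prediction error is
$$
R(\hat\Theta)=E\|\hat\Theta w_N-f_N\|^2=E\|\hat\Theta w_N-y_N\|^2-E\|\varepsilon_N\|^2 .
$$
For independent data this is the usual error at a new observation.

**The original estimator.** Let $\tilde\phi_k$ be the unit eigenfunctions of $\Lambda$. For $\sigma_k>0$ put
$$
\phi_k=\sigma_k\tilde\phi_k,\qquad \psi_k=\sigma_k^{-1}\int\tilde\phi_k(t)\beta(t,\cdot)\,dt,\qquad z_{ik}=\langle x_i,\psi_k\rangle .
$$
Luo and Qi (2017) obtain $\hat\psi_k$ by maximizing
$$
\frac{\|n^{-1}\sum_i\langle x_i-\bar x,\psi\rangle y_i\|^2}{n^{-1}\sum_i\langle x_i-\bar x,\psi\rangle^2+\lambda\|\psi\|_\tau^2}. \tag{2.2}
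$$
The scores $\langle x_i-\bar x,\psi\rangle$ are constrained to have sample variance one and to be uncorrelated in the sample with the previous scores. Denote the maximum by $\hat\sigma_k^2$ and the resulting scores by $\hat z_{ik}$. We set their smoothing parameter in $t$ to zero, so that $\hat\beta_0=\bar y$ and $\hat\phi_k=n^{-1}\sum_i\hat z_{ik}y_i$.

**Randomized estimators.** Let $L$ be a given bound on the norm of $\Theta$. We describe the case $L=1$; in general, divide the responses by $L$ and multiply the estimator by $L$. Fix $K\ge1$ and $\lambda>0$. Put $\rho=N\lambda$ and $\chi_i=1\{\|w_i\|^2\le\rho\}$. Let $\mathcal B_K$ be the set of operators with $\|B\|_{HS}\le1$ and slope of rank at most $K$.

Each algorithm below turns $i-1$ consecutive observations, $1\le i\le N$, into a finitely supported distribution $\nu_i$ on $\mathcal B_K$. To obtain the estimator, draw $I$ uniformly from $\{1,\dots,N\}$, run the algorithm on the **last** $I-1$ observations, and draw $\hat\Theta$ from the resulting $\nu_I$.

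**Algorithm 2.1.** Let $\Psi(B)=(B,B^*B)$, regarded as an element of the product of two Hilbert–Schmidt spaces. Let $\mathcal C$ be the closed convex hull of $\Psi(\mathcal B_K)$. Set $\Psi_1=0$ and
$$
G_i=\chi_i(-2y_i\otimes w_i,\ w_i\otimes w_i),\qquad \Psi_{i+1}=\operatorname{Proj}_{\mathcal C}(\Psi_i-G_i/\rho).
$$
Fix a countable list of finitely supported distributions on $\mathcal B_K$ whose means of $\Psi$ are dense in $\mathcal C$. Take as $\nu_i$ the first one with $\|\int\Psi\,d\nu_i-\Psi_i\|\le1/\rho$.

**Algorithm 2.2.** Fix $0<\delta\le1$ and put $\kappa=\delta/7$.

1. Let $\xi_i=\chi_i\Gamma^{1/2}w_i$ and $V_i=\rho I+\sum_{l\le i}\xi_l\otimes\xi_l$. Let $\hat f_i$ be the projection of the penalized least squares forecast $(\sum_{l<i}y_l\otimes\xi_l)V_{i-1}^{-1}\xi_i$ onto the centered ball of radius $\|w_i\|$.

2. Let $J\ge2$ be the smallest integer with $p_{J+1}\ge1/\lambda$, and let $\pi w=(\langle w,e_j\rangle)_{j\le J}$. Apply the Gram–Schmidt procedure to $y_1,y_2,\dots$ to get $o_1,o_2,\dots$, with $o_l=0$ if $y_l$ is in the span of its predecessors. For $c\in\mathbb R^N$ put $O_ic=\sum_{l<i}c_lo_l$. Define $u_i=\chi_i(O_i^*\hat f_i,\ \pi w_i)\in\mathbb R^{N+J}$.

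3. Call an $N\times J$ matrix $B$ *admissible* if $\|B\|_{HS}\le1$ and its last $J-1$ columns have rank at most $K$. Let $\mathcal D$ be the convex hull of the matrices $M(B)=(I,-B)^{T}(I,-B)$ with $B$ admissible. With
$$
D(M\|Z)=\operatorname{tr}(M\log M-M\log Z-M+Z),
$$
set $Z_1=\operatorname{diag}(I_N,p_1^{-1},\dots,p_J^{-1})$ and
$$
M_i=\arg\min_{M\in\mathcal D}D(M\|Z_i),\qquad Z_{i+1}=\exp\Big(\log M_i-\frac{\kappa}{2\rho}u_iu_i^T\Big).
$$

4. Write $M_i$ as the mean of $M(B)$ under a finitely supported distribution on admissible matrices. Let $\nu_i$ be the corresponding distribution of $O_iB\pi$.

The admissible matrices form a compact set. Hence the representation in step 4 exists by Carathéodory's theorem and can be selected measurably.

### 2.2 Asymptotic theory

We begin with the original estimator. Let $\Lambda_n$ be the sample covariance operator of $F_1,\dots,F_n$, and let $\gamma_n=\|\Lambda_n-\Lambda\|+\|\bar F\|$.

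**Theorem 2.1.** *Assume Condition 1 and that the sequence is ergodic. Fix $k$, and suppose that $\sigma_1>\cdots>\sigma_k>\sigma_{k+1}$ and $\|\psi_j\|_\tau<\infty$ for $j\le k$. Take $\lambda\asymp n^{-5/6}$ in (2.2), and choose signs so that $\sum_i\hat z_{ij}z_{ij}\ge0$. Then each of*
$$
\lambda\|\hat\psi_k\|_\tau^2,\quad \frac1n\sum_i(\hat z_{ik}-z_{ik})^2,\quad \|\hat\phi_k-\phi_k\|^2,\quad \frac1n\sum_i\Big\|\sum_{j\le k}(\hat z_{ij}\hat\phi_j-z_{ij}\phi_j)\Big\|^2
$$
*is $O_P(n^{-5/6}+\gamma_n^2)$. Also, $|\hat\sigma_k^2-\sigma_k^2|+\|\hat\beta_0-\beta_0\|=O_P(n^{-1/2}+\gamma_n)$.*

For independent data with $m_4<\infty$ we have $\gamma_n=O_P(n^{-1/2})$. The theorem then bounds $\|\hat\psi_k\|_\tau$ in probability, and it replaces the rate $n^{-1/2}$ of Luo and Qi (2017) by $n^{-5/6}$ for the three squared errors. The exponent $5/6$ agrees with the in-sample rate of cubic smoothing splines for a scalar response (Crambes et al., 2009).

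The remaining results are nonasymptotic and need neither ergodicity nor eigengaps. For $q>2$ and $r\ge5/2$, let $\mathcal P(q,r)$ be the class of distributions that satisfy Condition 1 and
$$
\|\Theta\|_\tau\le L,\qquad m_q\le\bar m,\qquad \mu_j\le Aj^{-2r}\ \text{ for all }j.
$$
By (2.1), the last requirement is automatic for $r=5/2$ and $A$ large enough. Put
$$
\alpha=\min\Big\{\frac{2r}{2r+1},\ 1-\frac2q\Big\}.
$$

**Theorem 2.2.** *Assume Condition 1, and let $n,K\ge1$.*

*(a). If $\|\Theta\|_{HS}\le L$, the estimator from Algorithm 2.1 satisfies*
$$
R(\hat\Theta)\le T_K+L^2\lambda+8L^2E\min\{\|w_1\|^2,\|w_1\|^4/\rho\}+6vm_2/\rho .
$$
*Thus $R(\hat\Theta)\to0$ whenever $K\to\infty$, $\lambda\to0$ and $n\lambda\to\infty$. If $2<q\le4$ and $\lambda=N^{-(1-2/q)}$, then*
$$
R(\hat\Theta)\le T_K+(9L^2m_q+6vm_2)\,n^{-(1-2/q)} .
$$

*(b). If $\|\Theta\|_\tau\le L$, the estimator from Algorithm 2.2 satisfies*
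$$
R(\hat\Theta)\le(1+\delta)T_K+\frac{C_\tau}{\delta}\Big\{L^2m_2\lambda+\frac{v\mathcal N(\lambda)}n\Big\}+4L^2E\big[\|w_1\|^2(1-\chi_1)\big].
$$
*In particular, for $\lambda=N^{-\alpha}$ and every distribution in $\mathcal P(q,r)$,*
$$
R(\hat\Theta)\le(1+\delta)T_K+C\delta^{-1}n^{-\alpha},
$$
*where $C$ depends only on $L,v,\bar m,A,q,r$ and $\tau$. If also $K\ge n^{\alpha/(2r)}$ and $\delta=1$, then $R(\hat\Theta)\le Cn^{-\alpha}$.*

*(c). If $\|\Theta\|_\tau\le L$, $\lambda=N^{-5/6}$, $\delta=1$ and $K\ge n^{1/6}$, then Algorithm 2.2 gives $\|\hat\Theta w_N-f_N\|^2=O_P(n^{-5/6})$. Only two moments of the predictor are needed for this.*

Part (a) with $q=4$ has the form of the prediction bound of Luo and Qi (2017). Indeed, for independent data the error conditional on $\hat\Theta$ is at least $T_K$. By Markov's inequality, it is therefore at most $T_K+C/(\epsilon\sqrt n)$ with probability at least $1-\epsilon$. The constant no longer depends on $K$, on eigengaps or on smoothness. When $q\ge4r+2$, part (b) attains the rate $n^{-2r/(2r+1)}$, which is known for independent data (Lian, 2015), with no condition on the serial dependence of the predictors.

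The next theorem shows that these exponents cannot be improved.

**Theorem 2.3.** *Let $L,v>0$, and let $\bar m$ and $A$ be large enough in terms of $q$, $r$ and $\tau$. There is $c>0$ such that the following hold for every $n$.*

*(a). Every forecast of $y_N$ from the sample and $x_N$, randomized or not, has excess error at least $cn^{-\alpha}$ under some distribution in $\mathcal P(q,r)$ with independent observations and $T_1=0$.*

*(b). Every one-component estimator, randomized or not, has $R(\hat\Theta)\ge T_1+cn^{-1/2}$ under some distribution in $\mathcal P(q,r)$ with independent observations and $\|x_i\|\le1$.*

So the minimax risk over $\mathcal P(q,r)$ is of order $n^{-\alpha}$, as it is over the independent members of this class. Part (b) shows that a remainder smaller than $n^{-1/2}$ requires a factor larger than one in front of $T_K$. Under Condition 1, a bound on the kurtosis of the projections of $x_i$ does not remove the term $n^{-(1-2/q)}$ either; see the end of Section A.4.

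Dependence does have a cost if randomization is not allowed, and we can determine this cost exactly.

**Theorem 2.4.** *Let $1\le k\le K$ and $c_{K,k}=(K+1)/(K+1-k)$.*

*(a). For each $0<\delta\le1$ there is a nonrandomized $K$-component estimator $\tilde\Theta$ such that, for every distribution in $\mathcal P(q,r)$,*
$$
R(\tilde\Theta)\le c_{K,k}\{(1+\delta)T_k+C\delta^{-1}n^{-\alpha}\},
$$
*where $C$ depends only on $L,v,\bar m,A,q,r$ and $\tau$.*

*(b). Let $L>0$ and $0\le c<c_{K,k}$. There is $c'>0$, not depending on $n$, with the following property. For every $n$ and every nonrandomized $K$-component estimator, some distribution satisfying Condition 1, $\|\Theta\|_\tau\le L$ and $\|x_i\|=1$ gives*
$$
R(\hat\Theta)\ge cT_k+c' .
$$
*The predictors can be taken to form an irreducible, aperiodic, finite-state Markov chain of order $n$.*

With $\delta=n^{-\alpha/2}$, part (a) attains the factor $c_{K,k}$ with a remainder that tends to zero uniformly. Part (b) excludes every smaller factor. It applies to (2.2) with any nonrandom tuning, and the factor is $K+1$ when $k=K$. On the other hand, $K=2k$ components make the factor smaller than two, so the rate $n^{-\alpha}$ itself does not require randomization.

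### 2.3 Multiple functional predictors

With $Q$ functional and $P$ scalar predictors, all centered, take $\mathcal H=\mathbb R^{1+P}\oplus(L^2[0,1])^Q$. Use as penalty the sum of the $Q$ roughness penalties and the squares of the scalar coordinates. Its eigenvalues again satisfy $p_1=p_2=p_3=1$ and $p_j\asymp j^4$, and the proofs use nothing else about it. All four theorems therefore hold, with constants that also depend on $P$ and $Q$. The dependence among the predictors is unrestricted.

## 3 Computational issues

Each update in Algorithms 2.1 and 2.2 is a convex problem, and in Algorithm 2.2 it is finite dimensional. The constraint sets are convex hulls of rank constrained sets, however, and we make no claim about running time.

The number of components is easy to choose, because the remainders in Theorem 2.2 do not increase with $K$. Since $\alpha/(2r)\le1/6$, the choice $K=\lceil n^{1/6}\rceil$ suffices for every class $\mathcal P(q,r)$. The optimal $\lambda$ depends on $q$ and $r$. If the decay of $\mu_j$ is unknown, $r=5/2$ is always valid.

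## 4 Discussion

Under stationarity and martingale difference errors with bounded conditional variance, serial dependence does not change the minimax prediction rate over $\mathcal P(q,r)$. It does change what can be achieved with a fixed number of components. A randomized estimator can match the Karhunen–Loève error $T_K$ up to a vanishing remainder, whereas a nonrandomized one loses a factor $K+1$ in the worst case.

The results have some limits. They concern fully observed curves and prediction of the next observation in the sequence. The convergence is in mean or in probability, whereas the consistency statement of Luo and Qi (2017) is almost sure. The new estimators need the bound $L$. Adaptation to $L$, $q$ and $r$, and efficient computation, remain to be studied.

## Supplementary material: proofs

### A.1 Preliminary results

By Ky Fan's principle,
$$
j\mu_{2j}\le\sum_{l>j}\mu_l\le\sum_{l>j}E\langle w_1,e_l\rangle^2/p_l\le m_2/p_{j+1}.
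$$
Together with $\mu_1\le m_2$, this gives the first part of (2.1).

For the second part, let $S=\Theta\Gamma^{-1/2}$, so that $\|S\|_{HS}=\|\Theta\|_\tau$, and let $\Sigma_\Gamma=\Gamma^{1/2}E[w_1\otimes w_1]\Gamma^{1/2}$. Then $\Lambda\le E[f_1\otimes f_1]=S\Sigma_\Gamma S^*$. Keeping only the first $K$ eigenvectors of $\Sigma_\Gamma$ gives a rank $K$ approximation of $S\Sigma_\Gamma^{1/2}$ with squared Hilbert–Schmidt error at most $\|S\|_{HS}^2\mu_{K+1}$. This bounds $T_K$.

If $\mu_j\le Aj^{-2r}$, then
$$
\mathcal N(\lambda)\le\int_0^\infty\log(1+As^{-2r}/\lambda)\,ds=C_r(A/\lambda)^{1/(2r)}. \tag{A.1}
$$

**Lemma A.1.** *Let $\rho>0$, let $S$ be a nonrandom Hilbert–Schmidt operator, and let $\xi_i=\chi_i\Gamma^{1/2}w_i$ for arbitrary $\mathcal F_i$-measurable $\chi_i\in\{0,1\}$. Put*
$$
V_i=\rho I+\sum_{l\le i}\xi_l\otimes\xi_l,\qquad U_i=-\rho S+\sum_{l\le i}\varepsilon_l\otimes\xi_l,\qquad Q_i=\|U_iV_i^{-1/2}\|_{HS}^2,
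$$
*and let $a_i=U_{i-1}V_{i-1}^{-1}\xi_i$ and $\ell_i=\langle\xi_i,V_{i-1}^{-1}\xi_i\rangle$. Then, for every $m\ge1$,*
$$
EQ_m+\sum_{i\le m}E\frac{\|a_i\|^2}{1+\ell_i}\le\rho\|S\|_{HS}^2+v\mathcal N(\rho/m).
$$

*Proof.* We have $Q_0=\rho\|S\|_{HS}^2$. The Sherman–Morrison formula gives
$$
Q_i=Q_{i-1}+\frac{-\|a_i\|^2+2\langle a_i,\varepsilon_i\rangle+\ell_i\|\varepsilon_i\|^2}{1+\ell_i}.
$$
Since $\|a_i\|^2\le\ell_iQ_{i-1}$, all terms are integrable by induction. Both $a_i$ and $\ell_i$ are $\mathcal F_i$-measurable. Hence the cross term has mean zero, and the last term has mean at most $vE\log(1+\ell_i)$.

Finally, $\sum_{i\le m}\log(1+\ell_i)=\log\det(V_m/\rho)$. Hadamard's inequality in an eigenbasis of $\Sigma_\Gamma$, followed by Jensen's inequality, bounds its mean by $\sum_j\log(1+m\mu_j/\rho)$. ∎

**Lemma A.2.** *In Algorithm 2.2, for every data sequence and every admissible matrix $B$ whose columns $B_j$ satisfy $\sum_jp_j\|B_j\|^2\le1$,*
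$$
\sum_{i\le N}u_i^TM_iu_i\le(1+\kappa)\Big\{\sum_{i\le N}u_i^TM(B)u_i+\frac{2\rho(1+\operatorname{tr}\Gamma)}\kappa\Big\}.
$$

*Proof.* Consider the $2J$ matrices whose only nonzero entry is $\pm1$ and lies in the first row. The average of $M(\cdot)$ over them is $\operatorname{diag}(I_N,I_J/J)$, which is a positive definite element of $\mathcal D$. At a singular matrix, the derivative of $D(\cdot\|Z_i)$ in the direction of this element is $-\infty$. So each $M_i$ is positive definite, and the recursion is well defined.

Write $M=M(B)$. The first order condition for $M_i$ gives
$$
D(M\|Z_i)-D(M\|M_i)-D(M_i\|Z_i)=\operatorname{tr}\{(M-M_i)(\log M_i-\log Z_i)\}\ge0.
$$
Since $D\ge0$ by Klein's inequality, it follows that $D(M\|M_i)\le D(M\|Z_i)$.

Let $\eta=\kappa/(2\rho)$. As $\|u_i\|^2\le2\rho$, we have $\eta\|u_i\|^2\le\kappa$. We use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$, and the bound $1-e^{-s}\ge s/(1+s)$. They give
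$$
\operatorname{tr}Z_{i+1}-\operatorname{tr}M_i\le\operatorname{tr}\{M_i(e^{-\eta u_iu_i^T}-I)\}\le-\frac{\eta}{1+\kappa}u_i^TM_iu_i .
$$
Also, $D(M\|Z_{i+1})-D(M\|M_i)=\eta u_i^TMu_i+\operatorname{tr}Z_{i+1}-\operatorname{tr}M_i$. Therefore
$$
D(M\|Z_{i+1})-D(M\|Z_i)\le\eta u_i^TMu_i-\frac\eta{1+\kappa}u_i^TM_iu_i .
$$

After summing over $i$, it remains to show that $D(M\|Z_1)\le1+\operatorname{tr}\Gamma$. Let $s_1,\dots,s_N\in[0,1]$ be the eigenvalues of $BB^T$. The nonzero eigenvalues of $M$ are $1+s_l$. The two terms equal to $N$ in $\operatorname{tr}Z_1-\operatorname{tr}M$ cancel, so
$$
D(M\|Z_1)=\sum_l\{(1+s_l)\log(1+s_l)-s_l\}+\sum_{j\le J}\|B_j\|^2\log p_j+\sum_{j\le J}p_j^{-1}.
$$
The first sum is at most $\sum_ls_l^2\le\sum_j\|B_j\|^2$. Since $1+\log p_j\le p_j$, the first two sums together are at most one. ∎

### A.2 Proof of Theorem 2.1

Equip $\mathbb R^n$ with the inner product $\langle z,z'\rangle_n=z^Tz'/n$. Define
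$$
\mathbf X\psi=(\langle x_i-\bar x,\psi\rangle)_{i\le n},\qquad \mathbf Fz=\frac1n\sum_iz_i(F_i-\bar F),\qquad \mathbf Ez=\frac1n\sum_iz_i(\varepsilon_i-\bar\varepsilon),
$$
and $\mathbf Y=\mathbf F+\mathbf E$. Then $\mathbf F\mathbf F^*=\Lambda_n$, and the numerator of (2.2) is $\|\mathbf Y\mathbf X\psi\|^2$.

*Step 1: the noise.* Apply Lemma A.1 with $S=0$, $\chi_i=1$ and $\rho=n\lambda$. For $h=\Gamma^{-1/2}(-\langle\bar x,\psi\rangle,\psi)$ we have $\langle\xi_i,h\rangle=(\mathbf X\psi)_i$ and $\mathbf E\mathbf X\psi=U_nh/n$. Since $\|U_nh\|^2\le Q_n\langle h,V_nh\rangle$,
$$
\|\mathbf E\mathbf X\psi\|^2\le\Delta^2(\|\mathbf X\psi\|_n^2+\lambda\|\psi\|_\tau^2),\qquad \Delta^2=(1+\|\bar x\|^2)Q_n/n. \tag{A.2}
$$
By (2.1) and (A.1), $\Delta^2=O_P(n^{-5/6})$.

Put $\zeta=\Delta+\sqrt\lambda+\gamma_n$. The ergodic theorem gives $\gamma_n\to0$, so we may work on the event that $\zeta$ is below a small constant. In this proof, constants depend only on $\sigma_1,\dots,\sigma_{k+1}$ and on $\|\psi_j\|_\tau$, $j\le k$.

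Let $s_j$ be the singular values of $\mathbf F$ and $\mathbf u_j\in\mathbb R^n$ its right singular vectors. Put $\mathbf z_j^c=\mathbf X\psi_j=\mathbf F^*\tilde\phi_j/\sigma_j$. This vector is within $\gamma_n/\sigma_j$ of $(z_{ij})_{i\le n}$. The Weyl and Davis–Kahan inequalities, applied to $\Lambda_n$ and $\Lambda$, show that for $j\le k$, suitable signs and a constant $g>0$,
$$
|s_j^2-\sigma_j^2|+\|\mathbf u_j-\mathbf z_j^c\|_n+\|\mathbf F\mathbf u_j-\phi_j\|\le C\gamma_n,\qquad s_j^2-s_{j+1}^2\ge g .
$$

*Step 2: induction over the components.* With $\hat{\mathbf z}_j=\mathbf X\hat\psi_j$, we claim that for $j\le k$,
$$
\|\hat{\mathbf z}_j-\mathbf u_j\|_n+\sqrt\lambda\|\hat\psi_j\|_\tau\le C\zeta. \tag{A.3}
$$
Assume this for all $l<j$. Let $\psi$ be feasible at stage $j$, and let $z=\mathbf X\psi$, with the sign chosen so that $\langle z,\mathbf u_j\rangle_n\ge0$. Put $d_1=\|z-\mathbf u_j\|_n$ and $d_2=\sqrt\lambda\|\psi\|_\tau$.

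For $l<j$ we have $|\langle z,\mathbf u_l\rangle_n|=|\langle z,\mathbf u_l-\hat{\mathbf z}_l\rangle_n|\le C\zeta$. Also $\langle z,\mathbf u_j\rangle_n=1-d_1^2/2$. Expanding $\|\mathbf Fz\|^2=\sum_ls_l^2\langle z,\mathbf u_l\rangle_n^2$ gives
$$
s_j^2(1-d_1^2)\le\|\mathbf Fz\|^2\le s_j^2-gd_1^2/2+C\zeta^2. \tag{A.4}
$$
By (A.2), $\|\mathbf E\mathbf z_j^c\|\le C\zeta$ and $\|\mathbf E(z-\mathbf z_j^c)\|\le C\zeta(d_1+d_2+\zeta)$. Let $\omega=2\langle\mathbf F\mathbf z_j^c,\mathbf E\mathbf z_j^c\rangle$, which does not depend on $\psi$ and satisfies $|\omega|\le C\zeta$. Then
$$
\begin{aligned}
\big|\|\mathbf Yz\|^2-\|\mathbf Fz\|^2-\omega\big|
&=\big|2\langle\mathbf Fz,\mathbf E(z-\mathbf z_j^c)\rangle+2\langle\mathbf F(z-\mathbf z_j^c),\mathbf E\mathbf z_j^c\rangle+\|\mathbf Ez\|^2\big|\\
&\le C\zeta(d_1+d_2+\zeta)+C\zeta^2d_2^2 .
\end{aligned} \tag{A.5}
$$

After normalization, the function $\psi_j-\sum_{l<j}\langle\mathbf z_j^c,\hat{\mathbf z}_l\rangle_n\hat\psi_l$ is feasible and has $d_1+d_2\le C\zeta$. So the feasible set is not empty. The maximum is attained, because we may restrict it to the finite dimensional $\|\cdot\|_\tau$-orthogonal complement of the kernel of $\mathbf X$. Applying (A.4) and (A.5) to this feasible function gives
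$$
\hat\sigma_j^2\ge s_j^2+\omega-C\zeta^2\ge\sigma_j^2/2 .
$$
Applying them to a maximizer gives
$$
\hat\sigma_j^2(1+d_2^2)\le s_j^2+\omega-gd_1^2/2+C\zeta(d_1+d_2+\zeta)+C\zeta^2d_2^2 .
$$
Subtracting, we obtain $d_1^2+d_2^2\le C\zeta(d_1+d_2+\zeta)$ for small $\zeta$. This proves (A.3), and shows that our choice of sign agrees with that in the theorem. The same two inequalities give $|\hat\sigma_j^2-s_j^2-\omega|\le C\zeta^2$.

*Step 3: conclusion.* Since $\hat\phi_j=\mathbf Y\hat{\mathbf z}_j$, (A.2) and (A.3) imply $\|\hat\phi_j-\phi_j\|\le C\zeta$. All four quantities in the theorem are therefore at most $C\zeta^2$.

Martingale differences are orthogonal, so both $\bar\varepsilon$ and $n^{-1}\sum_iz_{ij}\varepsilon_i$ have mean squared norm at most $v/n$. Hence $\omega=O_P(n^{-1/2})$, which gives the bound for $\hat\sigma_k^2$. Finally, $\hat\beta_0-\beta_0=\bar F+\bar\varepsilon$. ∎

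### A.3 Proof of Theorem 2.2

By rescaling, we may take $L=1$. Let $\nu_i$ now be computed from the first $i-1$ observations, and let $B_i$ be drawn from $\nu_i$ with an independent seed. By stationarity, observations $N-i+1,\dots,N$ have the same joint distribution as observations $1,\dots,i$. So for every nonnegative measurable function $\Phi$,
$$
E\Phi(\hat\Theta,w_N)=\frac1N\sum_{i\le N}E\Phi(B_i,w_i).
$$
For a sequence $g=(g_i)$ of random functions, define the seminorm $|g|_*^2=N^{-1}\sum_{i\le N}E\chi_i\|g_i\|^2$. Since $\|\hat\Theta-\Theta\|_{HS}\le2$, we obtain
$$
E\chi_N\|\hat\Theta w_N-f_N\|^2=|f-Bw|_*^2,\qquad R(\hat\Theta)\le|f-Bw|_*^2+4E[\|w_1\|^2(1-\chi_1)]. \tag{A.6}
$$

Let $\Theta_K$ have intercept $\beta_0$, and let its slope be that of $\Theta$ followed by the projection onto $\tilde\phi_1,\dots,\tilde\phi_K$. Neither norm of $\Theta_K$ exceeds the corresponding norm of $\Theta$, and $E\|f_i-\Theta_Kw_i\|^2=T_K$.

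*Part (a).* For every $B$,
$$
\langle\Psi(B),G_i\rangle=\chi_i(\|y_i-Bw_i\|^2-\|y_i\|^2).
$$
Let $\Psi^\circ=\Psi(\Theta_K)\in\mathcal C$, so that $\|\Psi^\circ\|^2\le2$. Projection onto $\mathcal C$ is nonexpansive, hence
$$
\|\Psi_{i+1}-\Psi^\circ\|^2\le\|\Psi_i-\Psi^\circ\|^2-\frac2\rho\langle\Psi_i-\Psi^\circ,G_i\rangle+\frac{\|G_i\|^2}{\rho^2}.
$$
Summing gives $\sum_i\langle\Psi_i-\Psi^\circ,G_i\rangle\le\rho+\sum_i\|G_i\|^2/(2\rho)$. Replacing $\Psi_i$ by $\int\Psi\,d\nu_i$ adds at most $\|G_i\|/\rho$ to the $i$-th term. This is at most $\|G_i\|^2/\rho$, because $\|G_i\|$ is either zero or at least one.

The cross term $\chi_i\langle\varepsilon_i,(\Theta_K-B_i)w_i\rangle$ has mean zero. Taking expectations therefore gives
$$
|f-Bw|_*^2\le T_K+\lambda+\frac3{2\rho}E\|G_1\|^2 .
$$
Moreover,
$$
E\|G_1\|^2=E\chi_1(4\|y_1\|^2\|w_1\|^2+\|w_1\|^4)\le5E\chi_1\|w_1\|^4+4vm_2 .
$$
With (A.6), this proves the first bound. Consistency follows by dominated convergence. For $2<q\le4$ and $\rho=N^{2/q}$, we have $E\min\{\|w_1\|^2,\|w_1\|^4/\rho\}\le m_q\rho^{1-q/2}=m_q\lambda$. Also $1/\rho\le\lambda$ and $m_q\ge1$, which gives the last bound.

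*Part (b).* Apply Lemma A.1 with $S=\Theta\Gamma^{-1/2}$ and $m=N$. When $\chi_i=1$, the error of the least squares forecast in step 1 is exactly $a_i$. The projection in that step does not increase the error, because $\|f_i\|\le\|w_i\|$. Since $\ell_i\le\|\xi_i\|^2/\rho\le1$,
$$
a^2:=|f-\hat f|_*^2\le2\lambda+2v\mathcal N(\lambda)/N. \tag{A.7}
$$

The forecast $\hat f_i$ lies in the span of $y_1,\dots,y_{i-1}$. Hence $O_iO_i^*\hat f_i=\hat f_i$ and $O_i^*\hat f_i=O_N^*\hat f_i$. Each $O_i$ is a contraction, so
$$
\chi_i\int\|\hat f_i-Bw_i\|^2\,\nu_i(dB)\le u_i^TM_iu_i .
$$
Lemma A.2 holds for every data sequence. We may therefore apply it to the random matrix $B^\circ=O_N^*\Theta_K\pi^*$, which satisfies its conditions. For this matrix,
$$
u_i^TM(B^\circ)u_i\le\chi_i\|\hat f_i-\Theta_K\pi^*\pi w_i\|^2 .
$$
Also $\|\Theta_K(I-\pi^*\pi)\|_{HS}^2\le1/p_{J+1}\le\lambda$. Taking expectations and using the triangle inequality,
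$$
|\hat f-Bw|_*^2\le(1+\kappa)\Big\{\big(\sqrt{T_K}+a+\sqrt{m_2\lambda}\big)^2+\frac{2\lambda(1+\operatorname{tr}\Gamma)}\kappa\Big\}.
$$
Now use $(s+t)^2\le(1+\kappa)s^2+(1+1/\kappa)t^2$ twice: inside the braces, and in $|f-Bw|_*\le|\hat f-Bw|_*+a$. Since $\operatorname{tr}\Gamma<\infty$ and $m_2\ge1$, we get
$$
|f-Bw|_*^2\le(1+\kappa)^3T_K+C_\tau\kappa^{-1}(a^2+m_2\lambda). \tag{A.8}
$$
As $(1+\kappa)^3\le1+\delta$, the first bound follows from (A.6)–(A.8).

For $\lambda=N^{-\alpha}$, (A.1) gives $\mathcal N(\lambda)/N\le C\lambda$. Moreover $\rho\ge N^{2/q}$, so $E[\|w_1\|^2(1-\chi_1)]\le\bar m\rho^{1-q/2}\le\bar m\lambda$. This proves the second bound. The last assertion follows from $T_K\le L^2AK^{-2r}$.

*Part (c).* By (2.1), (A.1) and (A.6)–(A.8), $E\chi_N\|\hat\Theta w_N-f_N\|^2=O(n^{-5/6})$. In addition, $P(\chi_N=0)\le m_2/\rho\to0$. ∎

### A.4 Proof of Theorem 2.3

In all the examples, the observations are independent and $\pm$ denotes an independent fair sign. The operator $\Theta$ vanishes on every basis vector not mentioned, and $\varphi,\varphi'$ are orthonormal functions.

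Each example has $E\|x_1\|^q\le1$, so $m_q\le2^{q/2}$. Where only $e_2$ and $e_3$ are used, we have $\mu_j\le1$ for $j\le3$ and $\mu_j=0$ otherwise, so the decay condition holds. We use Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.

*The bound $n^{-(1-2/q)}$.* Let $x_i=\pm n^{1/q}e_2$ with probability $1/(2n)$, and $x_i=0$ otherwise. Let $\varepsilon_i=0$ and $\Theta e_2=\theta L\varphi$, where $\theta\in\{-1,1\}$. With probability at least $1/(4n)$, we have $x_1=\cdots=x_n=0$ and $x_N\ne0$. On this event the forecast does not depend on $\theta$, so its squared error, averaged over $\theta$, is at least $L^2n^{2/q}$. One of the two risks is therefore at least $L^2n^{2/q-1}/4$.

*The bound $n^{-2r/(2r+1)}$.* Let $m=\lceil n^{1/(2r+1)}\rceil$, $s^2=m^{5-2r}\le1$ and $b^2=c_0m^{-5}$. Let $x_i=\pm se_j$ with $j$ uniform on $\{m+1,\dots,2m\}$. For these $j$, put $\Theta e_j=\theta_jb\varphi$ with $\theta_j\in\{-1,1\}$. Let $\varepsilon_i$ be an $N(0,v)$ multiple of $\varphi$.

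Then $T_1=0$, and $\|\Theta\|_\tau^2\le mp_{2m}b^2\le L^2$ for small $c_0$. Apart from the eigenvalue one, there are $m$ nonzero eigenvalues $s^2/(mp_j)\le C_\tau m^{-2r}$. So these distributions belong to $\mathcal P(q,r)$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the samples is $2ns^2b^2/(mv)\le2c_0/v$. For $c_0\le v/4$, their total variation distance is at most $1/2$. Given $x_N=\pm se_j$, the squared errors of any forecast under the two values of $\theta_j$ sum to at least $2s^2b^2$. Averaging over all sign vectors and over $j$, the risk is at least $s^2b^2/2=c_0m^{-2r}/2$. This completes the proof of (a).

*Part (b).* Let $\varepsilon_i=0$, $\Theta e_2=b\varphi$ and $\Theta e_3=b\varphi'$, where $b^2=L^2/2$. Put $h=1/(4\sqrt n)$. For $\theta\in\{-1,1\}$, let $x_i=\pm e_2$ with probability $(1+\theta h)/2$, and $x_i=\pm e_3$ otherwise. Then $T_1=b^2(1-h)/2$.

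Let $P$ be the projection onto the range of the estimated slope. Put $t_1=\|P\varphi\|^2$ and $t_2=\|P\varphi'\|^2$, so that $t_1+t_2\le1$. Since $x_N$ is symmetric, an intercept can only increase the error. The error conditional on $\hat\Theta$ is thus at least
$$
\frac{b^2}2\{(1+\theta h)(1-t_1)+(1-\theta h)(1-t_2)\}.
$$
This exceeds $T_1$ by at least $b^2h(1-t_1)$ if $\theta=1$, and by at least $b^2h(1-t_2)$ if $\theta=-1$. These two nonnegative quantities sum to at least $b^2h$.

The divergence between the two samples is $nh\log\{(1+h)/(1-h)\}\le3/16$, so their total variation distance is below $1/2$. One of the two risks therefore exceeds $T_1$ by at least $b^2h/4$. ∎

To justify the remark on kurtosis after Theorem 2.3, let $q\ge4$ and toss one fair coin. On heads, generate the whole sequence as in the first example. On tails, take $x_i=\pm e_2$ for all $i$. Condition 1 holds, every nondegenerate projection of $x_i$ has kurtosis at most four, and the lower bound is only halved.

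### A.5 Proof of Theorem 2.4

*Part (a).* Run Algorithm 2.2 twice with $\lambda=N^{-\alpha}$. In the first run, use $k$ components and the given $\delta$, and let $\hat\nu$ be the distribution of the estimator given the sample. It has finite support. In the second run, use $\lceil n^{1/6}\rceil$ components and $\delta=1$, and let $\bar\Theta$ be the mean of the estimator given the sample. Both $\hat\nu$ and $\bar\Theta$ are functions of the sample alone. By Jensen's inequality and Theorem 2.2(b), $R(\bar\Theta)\le Cn^{-\alpha}$.

For $B$ in the support of $\hat\nu$, let $P_B$ be the projection onto the range of its slope. Define
$$
W=\int P_B\,\hat\nu(dB),\qquad H(f)=\int\|(I-P_B)(f-Be_1)\|^2\,\hat\nu(dB).
$$
Then $H(f)\le\int\|f-Bw_N\|^2\,\hat\nu(dB)$ for every $f$. The nonnegative quadratic function $H$ attains its minimum, since it suffices to minimize over the finite dimensional span of the intercepts and the ranges. Let $g_0$ be its minimizer of smallest norm. Let $\Pi$ be the projection onto $K$ leading eigenvectors of $W$, with ties broken by a fixed measurable rule.

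We have $0\le W\le I$ and $\operatorname{tr}W\le k$. So all eigenvalues of $W$ after the $K$-th are at most $k/(K+1)$, and
$$
H(f)=H(g_0)+\langle f-g_0,(I-W)(f-g_0)\rangle\ge c_{K,k}^{-1}\|(I-\Pi)(f-g_0)\|^2 .
$$
Define $\tilde\Theta=\{(I-\Pi)g_0\}\otimes e_1+\Pi\bar\Theta$. Its slope has rank at most $K$, and
$$
\begin{aligned}
\|f_N-\tilde\Theta w_N\|^2&=\|(I-\Pi)(f_N-g_0)\|^2+\|\Pi(f_N-\bar\Theta w_N)\|^2\\
&\le c_{K,k}\int\|f_N-Bw_N\|^2\,\hat\nu(dB)+\|f_N-\bar\Theta w_N\|^2 .
\end{aligned}
$$
Take expectations and apply Theorem 2.2(b).

*Part (b).* Let $\mathcal E=\operatorname{span}(e_2,\dots,e_{K+2})$. Let $\Theta$ be $b$ times an isometry on $\mathcal E$ and zero on its orthogonal complement, with $b>0$ chosen so that $\|\Theta\|_\tau=L$. Let $\varepsilon_i=0$. Fix $0<\epsilon<1/2$ and a finite symmetric $\epsilon$-net $\mathcal A$ of the unit sphere of $\mathcal E$.

Each $(x_1,\dots,x_n)\in\mathcal A^n$ determines the responses, and hence the estimator. Let $P$ be the projection onto the range of the estimated slope. Since $\dim\mathcal E=K+1$, some unit vector in $\mathcal E$ lies in the kernel of $P\Theta$. Choose $x^\circ\in\mathcal A$ within $\epsilon$ of it. Then
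$$
\|(I-P)\Theta x^\circ\|^2\ge(1-\epsilon^2)b^2 .
$$

Let the next predictor be $\pm x^\circ$, with a fair sign, with probability $1-\epsilon$. Otherwise let it be uniform on $\mathcal A$. This defines a Markov chain on $\mathcal A^n$ whose $n$-step transition probabilities are all positive. Start it from its stationary distribution. The conditional distribution of the next predictor is symmetric, so $Ex_i=0$ and Condition 1 holds. By the same symmetry, the estimated intercept cannot reduce the error. Hence
$$
R(\hat\Theta)\ge(1-\epsilon)(1-\epsilon^2)b^2\ge(1-2\epsilon)b^2 .
$$

On the other hand, $\Lambda$ has trace $b^2$ and rank at most $K+1$, so $T_k\le b^2/c_{K,k}$. Thus $R(\hat\Theta)-cT_k\ge b^2(1-2\epsilon-c/c_{K,k})$. Choosing $\epsilon=(1-c/c_{K,k})/4$ gives the result with $c'=2\epsilon b^2$, which does not depend on $n$. ∎
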